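# The Price of a Greedy Target in Saturated Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many dueling bandit algorithms give their two arms separate jobs: the target arm is greedy for the current reward estimate, and the comparator explores. The algorithm SI-CDB of Zhang et al. (2026) uses this design against saturation of the Bradley–Terry–Luce model, but its regret bound keeps an additive term exponential in the reward scale $B$. We ask how well the best comparator rule can do. For linear rewards in any fixed dimension $d\ge2$, we determine the minimax regret of greedy-target algorithms up to logarithmic factors, for every $B$ and every horizon $T$. For $d\ge4$ it is

$$\sqrt T+\min\big\{BT^{1-2/d},\ B^{d/4}\sqrt T,\ B^{d/2+1}\big\}.$$

The exponents come from approximating convex bodies by polytopes. When $d\ge B$, no comparator rule avoids a cost exponential in $B$. We also show that SI-CDB incurs regret $\Omega(Be^B)$ with only two actions, and that changing the coefficients of its comparator objective gives the optimal additive term $B^{d/2+1}$.

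## 1 Introduction

In a contextual dueling bandit, the learner presents two actions and is told which one won (Yue et al., 2012; Bengs et al., 2022). Under the Bradley–Terry–Luce (BTL) model with reward function $r^*$,

$$\mathbb P(a\succ b\mid x)=\sigma\big(r^*(x,a)-r^*(x,b)\big),\qquad \sigma(v)=1/(1+e^{-v}).$$

A common design lets one arm exploit and the other explore (Xiong et al., 2024; Verma et al., 2025). The user then always sees the action currently estimated to be best. When rewards have constant range, this restriction loses little information, because two actions can be compared by comparing each with the target.

Saturation breaks this argument. Two actions far below the target both lose to it almost every time, even if one is much better than the other. Zhang et al. (2026) address saturation with SI-CDB, which keeps a greedy target and redesigns the comparator. For linear rewards with parameter norm $B$, they prove regret

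$$\tilde O\big(d\sqrt{BT}+d^2B^2/\sigma'(2B)^2\big).$$

The second term grows like $e^{4B}$. It could be caused by the analysis, by the comparator, or by the greedy target. This leads to our question:

> *If the target arm must be greedy, what is the smallest regret that any comparator rule can achieve under saturation?*

Our contributions are as follows.

1. We determine the minimax two-arm regret of greedy-target algorithms in every fixed dimension $d\ge2$. We also determine the minimax regret of the target alone (Theorem 5.1). The upper bounds are attained by a new algorithm, GT-CDB.
2. We show that every comparator rule pays exponentially in $\min\{d,B\}$ (Theorem 5.2). We also give a family of instances on which dropping the greedy target lowers the regret from about $B^{d/2+1}$ to $B^2$ (Proposition 5.3).
3. We show that the coefficients of SI-CDB cause exponential regret. Plain optimism with the same target and confidence sets has regret $\tilde O(\sqrt T+B^{d/2+1})$ (Theorem 5.4).

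**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, $v_+=\max\{v,0\}$ and $\iota=\log(3BT)$. The positive constants $c,C$ are absolute, while $c_d,C_d$ depend only on $d$. Their values may change between lines. In our own bounds, $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $C_d\iota^{C_d}$.

## 2 Related Work

**Dueling bandits under saturation.** Di et al. (2025) removed the inverse curvature of the link from the leading term for linear rewards. Zhang et al. (2026) did so for general classes, using the localized eluder dimension of Bakhtiari et al. (2026). For a fixed action set, Ben Yahmed et al. (2026) select both arms jointly and obtain $\tilde O(d\sqrt T+\kappa d^3)$, where $\kappa$ can be of order $e^{2B}$. In fixed dimension, our upper bounds replace such exponential terms by polynomial ones. Chen et al. (2025) obtain polynomial dependence on $B$ for a different goal, the sample complexity of one output policy under i.i.d. prompts.

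**Asymmetric exploration.** Optimistic comparators against a leading arm appear in Bengs et al. (2022) and Verma et al. (2025). The rule in Theorem 5.4(b) is of this kind, and only its analysis is new. We know of no earlier work that determines the cost of keeping the target greedy.

**Geometric and statistical tools.** Lemma B.4 is a version for cones of the polytope approximation theorem of Dudley (1974) and Bronshtein and Ivanov (1975); see also Agarwal et al. (2005). Volume arguments like the one in Lemma B.3 are classical in adaptive polytope approximation (Kamenev, 1992). Our lower bound combines a hidden good action, as in logistic bandits (Dong et al., 2019), with the block argument of apple tasting (Helmbold et al., 2000). We also use eluder counting (Russo and Van Roy, 2013), tempered posteriors (T. Zhang, 2006), and the idea of acting greedily for a centroid (Gollapudi et al., 2021).

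## 3 Preliminaries

Let $d\ge2$, $B\ge1$, $T\ge2$ and $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. We identify actions with their feature vectors, so the context in round $t$ is a finite nonempty subset $\mathcal A_t$ of the unit ball. Action $a$ has reward $\langle\theta^*,a\rangle$ for an unknown $\theta^*\in\Theta$. Our upper bounds allow adaptively chosen contexts. Our lower bounds use contexts fixed in advance.

The learner picks a target $a_t$ and a comparator $b_t$ from $\mathcal A_t$. The duel is *proper* if $a_t\ne b_t$. Put

$$z_t=b_t-a_t,\qquad \Delta_t=\langle\theta^*,z_t\rangle,\qquad g_t=\max_{a\in\mathcal A_t}\langle\theta^*,a-a_t\rangle .$$

The comparator wins with probability $\sigma(\Delta_t)$. Let $y_t=\pm z_t$ be the winner minus the loser. The two-arm regret and the target regret are

$$\mathrm{Regret}(T)=\sum_{t\le T}(2g_t-\Delta_t),\qquad \mathrm{Regret}^{\rm tar}(T)=\sum_{t\le T}g_t\le\mathrm{Regret}(T).$$

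The log loss, confidence set and optimistic gain are

$$L_t(\theta)=\sum_{s<t}\log\big(1+e^{-\langle\theta,y_s\rangle}\big),\qquad \mathrm{Conf}_t=\{\theta\in\Theta:L_t(\theta)\le\min_\Theta L_t+\beta\},$$

$$U_t(z)=\max_{\theta\in\mathrm{Conf}_t}\langle\theta,z\rangle .$$

Unless stated otherwise, $\beta=2(d\iota+\log T+2)$.

Every action is greedy for the estimate $0$, so greediness has content only if the estimate reflects the data. We impose one weak requirement: a feature that has favored the winner of every duel must receive positive weight.

**Definition 3.1.** An estimate $\hat\theta_t$ is *unanimous* if, once a proper duel has been played, every $v\in\mathbb R^d$ satisfies

$$\langle v,y_s\rangle>0\ \text{ for all proper duels }s<t\quad\Longrightarrow\quad\langle v,\hat\theta_t\rangle>0 .$$

A *greedy-target algorithm* always plays $a_t\in\arg\max_{a\in\mathcal A_t}\langle\hat\theta_t,a\rangle$ for a unanimous $\hat\theta_t$. Its tie-breaking and its comparator rule are arbitrary and may be randomized.

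**Example 3.2 (Maximum likelihood).** Any minimizer of $L_t(\theta)+\lambda\|\theta\|^2$ over $\Theta$, with $\lambda\ge0$, is unanimous. Indeed, first-order optimality gives

$$\sum_{s<t}\sigma(-\langle\hat\theta_t,y_s\rangle)\,y_s=\nu\hat\theta_t\quad\text{for some }\nu\ge0, \tag{1}$$

and we take the inner product with $v$. SI-CDB uses the maximum likelihood estimate (MLE), which is the case $\lambda=0$. Its comparator maximizes

$$J_t(b,\theta)=2\langle\theta,b\rangle-\langle\hat\theta_t,b\rangle-2\langle\theta,a_t\rangle\quad\text{over }\mathcal A_t\times\mathrm{Conf}_t. \tag{2}$$

**Example 3.3 (Posterior mean).** Let $P_t$ have density proportional to $e^{-L_t/2}$ on $\Theta$. Its mean $\bar\theta_t$ is unanimous. To see this, reflect any point with $\langle v,\theta\rangle<0$ across $v^\perp$. The reflection preserves its norm and strictly increases its density.

## 4 Methodology

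GT-CDB takes its target to be greedy for the posterior mean. It then considers the differences $\mathcal Z_t=\mathcal A_t-a_t$.

Call $z\in\mathcal Z_t$ *close* if $|\langle\theta,z\rangle|\le1$ for all $\theta\in\mathrm{Conf}_t$. The vector $0$ is always close. Close comparisons are cheap and unsaturated, so optimism handles them well.

Any other comparison may cost order $B$ and reveal almost nothing. The algorithm makes such comparisons at a controlled rate, and draws them from small representative sets.

**Definition 4.1.** Let $S$ be a finite set of vectors and $\gamma\ge1$. A subset $D\subseteq S$ is a *$\gamma$-probe set* for $S$ if, for all $\theta\in\Theta$,

$$\max_{z\in S}\langle\theta,z\rangle\ge\gamma-1\quad\Longrightarrow\quad\max_{z\in D}\langle\theta,z\rangle\ge-1 .$$

We use $K=\lfloor\log_2B\rfloor+1$ levels, one for each dyadic size of the target's gap.

> **Algorithm 1: Greedy-Target Contextual Dueling Bandits (GT-CDB)**
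>
> **Input:** $p_0,\dots,p_{K-1}\in(0,\frac1{2K}]$. For $t=1,\dots,T$:
> 1. Observe $\mathcal A_t$ and choose $a_t\in\arg\max_{a\in\mathcal A_t}\langle\bar\theta_t,a\rangle$.
> 2. Let $z_t^\circ$ maximize $U_t$ over the close elements of $\mathcal Z_t$.
> 3. For each $k$, let $D_{t,k}$ be a smallest $2^k$-probe set for $S_{t,k}=\{z\in\mathcal Z_t:z\text{ is not close},\ U_t(z)\ge2^k-1\}$.
> 4. Draw level $k$ with probability $p_k$, and no level with the remaining probability.
> 5. If a level $k$ is drawn and $D_{t,k}\neq\emptyset$, draw $z_t$ uniformly from $D_{t,k}$ (a *probe*). Otherwise set $z_t=z_t^\circ$ (a *default round*).
> 6. Play $(a_t,a_t+z_t)$ and observe the winner.

## 5 Main Results

### 5.1 The Rates

For $1\le m\le B$, define

$$\varphi(m)=B\min\{T/m,\ \sqrt T\,m^{(d-4)/4},\ m^{d/2}\},\qquad \psi(m)=B\min\{T/m,\ m^{(d-4)/2}\}.$$

These will be the two-arm and target costs of gaps of size $B/m$. Let $\Phi$ and $\Psi$ be their maxima over $[1,B]$. Appendix A verifies the following closed forms.

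| | $\Phi$ | $\Psi$ |
|---|---|---|
| $2\le d\le4$ | $\min\{BT^{d/(d+4)},\ B^{d/2+1}\}$ | $B$ |
| $d\ge4$ | $\min\{BT^{1-2/d},\ B^{d/4}\sqrt T,\ B^{d/2+1}\}$ | $\min\{BT^{(d-4)/(d-2)},\ B^{d/2-1}\}$ |

### 5.2 Minimax Regret with a Greedy Target

**Theorem 5.1.** *Among greedy-target algorithms, the minimax expected two-arm regret is $\tilde\Theta(\sqrt T+\Phi)$, and the minimax expected target regret is $\tilde\Theta(\sqrt T+\Psi)$. More precisely:*

*(a) GT-CDB with the probabilities in (6) satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le Cd\iota\sqrt T+C_d\iota^4\Phi .$$
*With all $p_k=1/(2K)$, it satisfies $\mathbb E\,\mathrm{Regret}^{\rm tar}(T)\le Cd\iota\sqrt T+C_d\iota^4\Psi$.*

*(b) Let $\lambda=18\log(2T)$. Every greedy-target algorithm has an instance with*
$$\mathbb E\,\mathrm{Regret}(T)\ge c\big(\sqrt T+\lambda^{-d/2}\Phi\big),$$
*and an instance with $\mathbb E\,\mathrm{Regret}^{\rm tar}(T)\ge c(\sqrt T+\lambda^{-d/2}\Psi)$.*

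For $d\ge4$, the two-arm regret has four phases.

| Horizon | $T\le B^{d/2}$ | $B^{d/2}\le T\le B^{d/2+2}$ | $B^{d/2+2}\le T\le B^{d+2}$ | $T\ge B^{d+2}$ |
|---|---|---|---|---|
| Regret | $BT^{1-2/d}$ | $B^{d/4}\sqrt T$ | $B^{d/2+1}$ | $\sqrt T$ |

Dimension four is also a threshold for the target regret. Every algorithm, greedy or not, has worst-case target regret $\Omega(\sqrt T+B)$ (Lemma E.2). Up to logarithms, a greedy target can achieve this for all $B$ and $T$ exactly when $d\le4$.

The next bound has constants that are uniform in the dimension.

**Theorem 5.2.** *Every greedy-target algorithm has an instance with*
$$\mathbb E\,\mathrm{Regret}^{\rm tar}(T)\ge cB\min\{T,\ 2^d,\ e^{B/72}\}.$$

In particular, no comparator rule can give SI-CDB a regret bound of the form $\mathrm{poly}(d,B)\sqrt T$. The instances behind our lower bounds become much easier once the target may explore.

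**Proposition 5.3.** *Fix $d$, let $B$ be sufficiently large, and put $T=\lceil B^{d/2+2}\rceil$. There is a finite family of instances on which every greedy-target algorithm has worst-case expected regret $\tilde\Omega(B^{d/2+1})$, while another algorithm has expected regret at most $C_dB^2$.*

### 5.3 The Maximum Likelihood Target

**Theorem 5.4.** *Let the target be greedy for the MLE.*

*(a) On the two actions $\{e_1,-e_1\}$ with $\theta^*=Be_1$, SI-CDB with any confidence radii $\beta_t\ge1$ has $\mathbb E\,\mathrm{Regret}(T)\ge B\min\{T,\lfloor e^B\rfloor\}$.*

*(b) Replace the coefficients $(2,-1,-2)$ in (2) by $(1,0,-1)$, so that $z_t$ maximizes $U_t$ over $\mathcal Z_t$. Then, with probability at least $1-1/T$,*
$$\mathrm{Regret}(T)\le Cd\iota\sqrt T+C_d\iota^2B^{d/2+1}.$$

*(c) Every comparator rule has an instance with $\mathbb E\,\mathrm{Regret}^{\rm tar}(T)\ge c\min\{T,B^2/\iota\}$.*

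By Theorem 5.1, part (b) is optimal up to logarithms when $T\ge B^{d/2+2}$. Part (c) explains why GT-CDB uses the posterior mean. At $d=2$ and $T=B^2$, the MLE forces regret $\tilde\Omega(B^2)$, whereas the minimax rate is $B^{5/3}$.

## 6 Proof Overview

This section is informal. Complete proofs are in the appendices.

**Intuition.** The parameters for which the target is optimal form a convex cone, whose cross-section has dimension $d-1$. A duel against the target tests one supporting hyperplane of this cone. To rule out a gap $B/m$, the learner must approximate the cross-section to accuracy $1/m$. A curved cross-section needs about $N=m^{(d-2)/2}$ hyperplanes.

**Key Technique I: An Undefeated Target.** We place $N$ challengers on a paraboloid, so that they make acute angles at the target. By unanimity, the target stays greedy until it loses. Challengers can therefore be tested only one at a time, and each test can cost order $B$.

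We show $M\le m$ nested paraboloids, each for $T/M$ rounds. The learner either tests them all, at cost $BNM$, or risks overlooking a better arm, at cost $(B/m)(T/M)$. Optimizing over $M$ gives $\varphi(m)$.

**Key Technique II: Counting Hits and Misses.** Call a probe a *hit* if $\Delta_t\ge-2$, and a *miss* otherwise. Three facts match the lower bound.

- If the target has gap $B/m$ and the best action is not close, a probe at that level hits with probability at least about $1/N$.
- The expected number of hits is polylogarithmic, because the target is greedy for the mean of a log-concave posterior.
- There are only $\tilde O(m^{d/2})$ misses at that level, by a packing argument with spherical caps.

Probing at rate $p$ therefore costs about $(B/m)\min\{T,N/p\}+B\min\{pT,m^{d/2}\}$. Optimizing over $p$ gives the same rate.

## 7 Conclusion

For linear rewards, a greedy target raises the cost of saturation to $B^{d/2+1}$ in fixed dimension, and to $e^{\Omega(B)}$ when $d\ge B$. Avoiding these costs requires exploration by the target as well as the comparator.

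**Limitations.** The bounds in Theorem 5.1 match only for fixed $d$, since the hidden factors grow quickly with $d$. The tuning of GT-CDB uses $B$ and $T$, and we do not analyze its running time. Unanimity excludes optimistic estimates, random perturbations and informative priors. For the MLE target specifically, we do not determine the optimal regret when $T<B^{d/2+2}$.

## Appendix A. Additional Notations

Let $\mathcal F_t$ contain the history before round $t$ together with $\mathcal A_t$. Define

$$\omega_t=\max_{\theta\in\mathrm{Conf}_t}|\langle\theta-\theta^*,z_t\rangle|,\qquad \mathrm{cl}(p)=\max\{-3,\min\{3,p\}\},$$

$$H(p,q)=1-\sqrt{\sigma(p)\sigma(q)}-\sqrt{\sigma(-p)\sigma(-q)},\qquad H_t(\theta)=H(\langle\theta,z_t\rangle,\Delta_t).$$

Here $H$ is the squared Hellinger distance. It is $\frac12$-Lipschitz in $p$. Since $\sigma'(3)>0.045$,

$$H(p,q)\ge\tfrac12(\sigma(p)-\sigma(q))^2\ge10^{-3}\big(\mathrm{cl}(p)-\mathrm{cl}(q)\big)^2. \tag{3}$$

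Put $X_t(\theta)=\exp\big(-\tfrac12[L_t(\theta)-L_t(\theta^*)]\big)$. Summing over the two outcomes gives

$$\mathbb E[X_{t+1}(\theta)\mid\mathcal F_t,z_t]=X_t(\theta)\,(1-H_t(\theta)). \tag{4}$$

*Closed forms.* Let $d\ge4$. Up to $m=T^{2/d}$, the function $\varphi$ is the minimum of its two nondecreasing terms. At that point it equals $BT/m$, which bounds it afterwards. So the maximum is at $\min\{B,T^{2/d}\}$.

Let $d\le4$. The third term is smallest up to $m=T^{2/(d+4)}$, where it meets the nonincreasing second term. So the maximum is at $\min\{B,T^{2/(d+4)}\}$.

Similarly, $\psi$ is maximized at $m=1$ when $d\le4$, and at $\min\{B,T^{2/(d-2)}\}$ when $d\ge4$. Substitution gives the table. Note that $B\le\Psi$ and $B\le\Phi\le BT$.

## Appendix B. Proof of Main Results

### B.1 Upper Bounds

The following lemmas are proved in Appendix C. The first three hold for every algorithm.

**Lemma B.1.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $t\le T$, we have $\theta^*\in\mathrm{Conf}_t$ and*
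$$\sum_{s<t}\big(\mathrm{cl}\langle\theta,z_s\rangle-\mathrm{cl}\,\Delta_s\big)^2\le\Lambda:=1000\beta\qquad\text{for all }\theta\in\mathrm{Conf}_t .$$

**Lemma B.2 (Unsaturated rounds).** *On $\mathcal E$, for each $\alpha\in(0,1]$, at most $Cd^2\iota^2/\alpha^2$ rounds have $|\Delta_t|\le2$ and $\omega_t\ge\alpha$. Consequently,*
$$\sum_{t:|\Delta_t|\le2}\min\{1,\omega_t\}\le Cd\iota\sqrt T .$$

**Lemma B.3 (Saturated rounds).** *On $\mathcal E$, for each $\gamma\in[1,B]$ and $\xi\in\{-1,1\}$, at most $C_d\iota(B/\gamma)^{d/2}$ rounds have $\xi\Delta_t<-2$ and $U_t(\xi z_t)\ge\gamma-1$.*

**Lemma B.4 (Probe sets).** *For $\gamma\in[1,B]$, every finite set of nonzero vectors of norm at most $2$ has a $\gamma$-probe set of size at most $C_d(B/\gamma)^{(d-2)/2}$.*

**Lemma B.5 (Posterior mean).** *If the target is greedy for $\bar\theta_t$, then $\mathbb E\sum_t\min\{1,(\Delta_t)_+\}^2\le Cd\iota$.*

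**Proof of Theorem 5.1(a).** Write $m_k=B/2^k\in[1,B]$.

**Bounding the hits.** Let $Y$ count the probes with $\Delta_t\ge-2$. By Lemma B.5, the expected number with $\Delta_t>1/2$ is at most $Cd\iota$.

Consider a probe with $\Delta_t\in[-2,1/2]$. The set $\{\langle\theta,z_t\rangle:\theta\in\mathrm{Conf}_t\}$ contains a nonnegative point and a point outside $[-1,1]$. It therefore contains either a point above $1$ or two points more than $1$ apart. In both cases $\omega_t\ge1/2$. Lemma B.2 and $\mathbb P(\mathcal E^c)\le1/T$ now give $\mathbb EY\le C_d\iota^2$.

**Bounding the default rounds.** Let $u_t=U_t(z_t^\circ)\in[0,1]$. In a default round, on $\mathcal E$, we have $|\Delta_t|\le1$, $\omega_t\le2$ and $0\le u_t\le\Delta_t+\omega_t$. Hence

$$\max\{u_t,-\Delta_t\}\le\min\{1,(\Delta_t)_+\}+2\min\{1,\omega_t\}.$$

By Lemmas B.2 and B.5 and Cauchy–Schwarz,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\text{ default}}\max\{u_t,-\Delta_t\}\Big]\le Cd\iota\sqrt T .$$

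The event $\mathcal E^c$ adds at most $1$ to the expected sum of the $u_t$. Also, $u_t$ is $\mathcal F_t$-measurable, and round $t$ is a default round with conditional probability at least $1/2$. Thus $\mathbb E\sum_{t\le T}u_t\le Cd\iota\sqrt T$.

**Bounding the target regret.** Let $z_t^*\in\mathcal Z_t$ attain $g_t$, and suppose $\theta^*\in\mathrm{Conf}_t$. If $z_t^*$ is close, then $g_t\le u_t$. Otherwise, let $k<K$ be the largest level with $2^k-1\le g_t$, and call this event $E_{t,k}\in\mathcal F_t$.

On $E_{t,k}$ we have $g_t\le4B/m_k$ and $z_t^*\in S_{t,k}$. So some $z\in D_{t,k}$ has $\langle\theta^*,z\rangle\ge-1$. By Lemma B.4, the round is a hit with conditional probability at least $c_dp_km_k^{-(d-2)/2}$. Comparing with $\mathbb EY$ gives

$$\sum_t\mathbb P(E_{t,k})\le\min\{T,\ C_d\iota^2m_k^{(d-2)/2}/p_k\}.$$

Rounds with $\theta^*\notin\mathrm{Conf}_t$ contribute at most $2B$ in expectation. Therefore

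$$\mathbb E\,\mathrm{Regret}^{\rm tar}(T)\le Cd\iota\sqrt T+2B+C_d\iota^2\sum_kA_k,\qquad A_k:=B\min\Big\{\frac T{m_k},\frac{m_k^{(d-4)/2}}{p_k}\Big\}. \tag{5}$$

If $p_k=1/(2K)$, then $A_k\le2K\Psi$. Since $K\le C\iota$, this proves the target bound.

**Bounding the two-arm regret.** It remains to bound $\mathbb E\sum_t(-\Delta_t)$. Default rounds were handled above. Hits contribute at most $2\mathbb EY$, and $\mathcal E^c$ contributes at most $2B$. By Lemma B.3, the misses at level $k$ on $\mathcal E$ contribute at most

$$A_k':=2B\min\{p_kT,\ C_d\iota\,m_k^{d/2}\}.$$

Choose

$$p_k=\frac1{2K}\ \text{ if }Bm_k^{d/2}\le\Phi,\qquad p_k=\frac{\Phi}{2KBT}\ \text{ otherwise}. \tag{6}$$

In the first case, $A_k\le2K\Phi$ and $A_k'\le C_d\iota\Phi$.

In the second case, $A_k'\le\Phi$. Moreover, $\varphi(m_k)\le\Phi<Bm_k^{d/2}$ forces either $BT/m_k\le\Phi$ or $B^2Tm_k^{(d-4)/2}\le\Phi^2$. Each gives $A_k\le2K\Phi$.

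Summing over $k$ and using (5) completes the proof. ∎

### B.2 Lower Bounds

Fix $\epsilon\in(0,1]$ and positive integers $M,W$ with $M\le1/\epsilon$ and $T_0:=(M+1)W\le T$. Let $\mathcal P$ be a set of $N$ points in the unit ball of $\mathbb R^{d-2}$, with pairwise distances at least $\sqrt\epsilon$. A maximal such set has $N\ge\epsilon^{-(d-2)/2}$ by volume comparison. When $d=2$, it is a single point.

For $h\in(0,1]$, $\tau\in\mathbb R$ and $u,w$ in that ball, define

$$b_{h,w}=\tfrac13\big(1,\ h+\|w\|^2,\ w\big),\qquad \theta_{\tau,u}=\tfrac B3\big(\tau-\|u\|^2,\ -1,\ 2u\big).$$

Then $\|b_{h,w}\|\le1$, and

$$\langle\theta_{\tau,u},b_{h,w}\rangle=\tfrac B9\big(\tau-h-\|u-w\|^2\big),\qquad \langle\theta_{\tau,u},e_2\rangle=-\tfrac B3. \tag{7}$$

Split the first $T_0$ rounds into blocks $0,\dots,M$ of length $W$, and put $h_\ell=(M+1-\ell)\epsilon$.

- Block $0$ offers $\{0,e_2\}$.
- Block $\ell\ge1$ offers $0$ and the *challengers* $\{b_{h_\ell,w}:w\in\mathcal P\}$.
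- Any remaining rounds offer $\{0\}$.

The possible parameters are $\pm\theta^0$, where $\theta^0=\theta_{-1,0}$, and $\theta^{\ell,u}=\theta_{h_\ell+\epsilon/2,u}$ for $1\le\ell\le M$ and $u\in\mathcal P$. All of them lie in $\Theta$.

**Lemma B.6.** *Let $\gamma=B\epsilon/18$ and suppose $\gamma\ge\log(2T_0)$. For every greedy-target algorithm, some parameter in this family gives*
$$\mathbb E\,\mathrm{Regret}(T)\ge BNM/72\qquad\text{or}\qquad\mathbb E\,\mathrm{Regret}^{\rm tar}(T)\ge\gamma W/8 .$$
*If $W\le N/4$, some parameter gives the second inequality.*

**Proof of Theorem 5.1(b).** Lemma E.2 gives the lower bound $c(\sqrt T+B)$ for both regrets. If $B<\lambda$, this suffices, because then $\Phi,\Psi\le B\lambda^{d/2}$.

Suppose $B\ge\lambda$. Let $m^*$ maximize $\varphi$ and put $m=\max\{1,m^*/\lambda\}$. Each term of $\varphi$ is a power of $m$ with exponent at most $d/2$, so $\varphi(m)\ge\lambda^{-d/2}\Phi$. Take $\epsilon=1/m$ and a maximal $\mathcal P$. Since $m\le B/\lambda$, we have $\gamma\ge\log(2T)$. Set

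$$\zeta=\sqrt T\,m^{-d/4},\qquad M=\big\lfloor\max\{1,\min\{m,\zeta\}\}\big\rfloor,\qquad W=\lfloor T/(M+1)\rfloor .$$

As $M\le\sqrt T$ and $T\ge2$, we have $M+1\le T$, and hence $W\ge T/(4M)$. Thus

$$BNM\ge\tfrac12Bm^{(d-2)/2}\min\{m,\zeta\}\ge\tfrac12\varphi(m),\qquad \gamma W\ge\frac{BT}{72\,m\max\{1,\zeta\}}\ge\frac{\varphi(m)}{72}.$$

Lemma B.6 gives the two-arm bound.

For the target bound, define $m$ and $\epsilon$ in the same way from a maximizer of $\psi$, and let $n=m^{(d-2)/2}$. If $n<4$, then $\psi(m)\le4B$ and Lemma E.2 suffices. Otherwise take $M=1$ and $W=\lfloor\min\{T/2,n/4\}\rfloor\ge\min\{T,n\}/8$. Then $W\le N/4$, and Lemma B.6 gives target regret at least $c\psi(m)$. ∎

**Proof of Theorem 5.2.** Take $\epsilon=1/4$, $M=1$ and a maximal $\mathcal P$, so that $N\ge2^{d-2}$ and $\gamma=B/72$. Let

$$W=\big\lfloor\tfrac14\min\{2T,\ 2^{d-2},\ e^{B/72}\}\big\rfloor .$$

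If $W\ge1$, apply the last assertion of Lemma B.6. If $W=0$, then $\min\{T,2^d,e^{B/72}\}<16$ and Lemma E.2 applies. ∎

**Proof of Proposition 5.3.** Take $\epsilon=18\log(2T)/B\le1$, $M=\lfloor1/\epsilon\rfloor$ and $W=\lfloor T/(M+1)\rfloor$. Use the grid

$$\mathcal P=\{0,\sqrt\epsilon,\dots,(n-1)\sqrt\epsilon\}^{d-2},\qquad n=\lfloor(d\epsilon)^{-1/2}\rfloor+1 .$$

Both alternatives in Lemma B.6 are $\tilde\Omega(B^{d/2+1})$.

The other algorithm first duels $0$ against $e_2$. If $e_2$ wins, it plays optimally for $-\theta^0$ thereafter. Otherwise it plays $(0,0)$ for the rest of block $0$.

At the start of block $1$, it locates each coordinate of $u$ by binary search, dueling challengers at adjacent grid points. By (7), under $\theta^{\ell,u}$ the better challenger is the one nearer to $u$, and the gap is at least $2\gamma$. The search takes at most $C_d\log B<W$ rounds and returns some $\hat u$. In each block $j\ge1$, the algorithm then duels $b_{h_j,\hat u}$ against $0$ once, and plays the winner twice in every remaining round of the block.

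Under $\theta^0$ the search outcome is irrelevant. Every relevant duel has gap at least $\gamma$, so it errs with probability at most $1/(2T)$. If none errs, only proper duels incur regret. There are at most $1+M+C_d\log B$ of them. Each accounts for at most $4B+4BT/(2T)=6B$ in expectation. ∎

## Appendix C. Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

By (4), $X_t(\theta)\exp(\sum_{s<t}H_s(\theta))$ is a nonnegative supermartingale. Apply Ville's inequality at every point of a $1/T$-net of $\Theta$ of size at most $(3BT)^d$. Moving to the nearest net point changes each of $L_t/2$ and $\sum_{s<t}H_s$ by at most $1$. So, with probability at least $1-1/T$, for all $t\le T$ and $\theta\in\Theta$,

$$0\le\sum_{s<t}H_s(\theta)\le\tfrac12\big[L_t(\theta)-L_t(\theta^*)\big]+\tfrac\beta2 .$$

This implies $\theta^*\in\mathrm{Conf}_t$. For $\theta\in\mathrm{Conf}_t$ the right side is at most $\beta$, and (3) finishes the proof. ∎

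### C.2 Proof of Lemma B.2

The count is trivial for $\alpha<1/T$, so assume $\alpha\ge1/T$. For each counted round, choose $v_t\in\mathrm{Conf}_t-\theta^*$ with $|\langle v_t,z_t\rangle|\ge\alpha$. Counted rounds have $|\Delta_s|\le2$, so Lemma B.1 gives

$$\sum_{s<t,\ s\text{ counted}}\min\{1,\langle v_t,z_s\rangle^2\}\le\Lambda .$$

Assign the counted rounds, in order, to $\lfloor\Lambda/\alpha^2\rfloor+1$ groups. Put $t$ in a group whose current members contribute less than $\alpha^2$ to this sum. Since $\alpha\le1$, none of their terms is truncated.

Let $V=\frac{\alpha^2}{4B^2}I+\sum_sz_sz_s^\top$, summed over those members. Then $v_t^\top Vv_t\le2\alpha^2$, so $z_t^\top V^{-1}z_t\ge1/2$ by Cauchy–Schwarz. Adding $t$ therefore multiplies $\det V$ by at least $3/2$. The determinant can grow in total by a factor of at most $(1+16B^2T^3)^d$. Hence each group has at most $Cd\iota$ members, which proves the count.

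The sum in the lemma is at most $\int_0^1\min\{T,Cd^2\iota^2/\alpha^2\}\,d\alpha\le Cd\iota\sqrt T$. ∎

### C.3 Proof of Lemma B.3

Write $q_t=\xi z_t$. For each counted round, choose $\theta_t\in\mathrm{Conf}_t$ with $\langle\theta_t,q_t\rangle\ge\gamma-1$. An earlier counted round $s$ with $\langle\theta_t,q_s\rangle>-1$ contributes at least $1$ to the sum in Lemma B.1. There are thus at most $\Lambda$ such rounds for each $t$. Greedy coloring splits the counted rounds into $\lfloor\Lambda\rfloor+1$ classes, within each of which

$$\langle\theta_t,q_t\rangle\ge\gamma-1,\qquad\langle\theta_t,q_s\rangle\le-1\quad(s<t).$$

It suffices to bound the size of one class by $C_d(B/\gamma)^{d/2}$.

Discard the first round of the class, so that all remaining $\theta_t$ are nonzero. Put $\theta_t'=\theta_t/\|\theta_t\|_\infty$. Since $\|\theta_t\|_\infty\le B$,

$$\langle\theta_s'-\theta_t',q_s\rangle\ge\frac{\gamma-1}B+\frac1B=\frac\gamma B\qquad(s<t).$$

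Split the class according to which of the $2d$ facets of $[-1,1]^d$ contains $\theta_t'$. Within one part, delete the constant coordinate to obtain $u_t\in[-1,1]^{d-1}$. Let $\epsilon=\gamma/(2B)$. For each $s$ except the last, projecting and normalizing $q_s$ gives a unit vector $n_s\in\mathbb R^{d-1}$ with $\langle u_s-u_t,n_s\rangle\ge\epsilon$ for all later $t$.

Consider the caps

$$\mathcal C_s=\{v:\|v-u_s\|\le1,\ \langle v-u_s,n_s\rangle>1-\epsilon\}\subseteq[-2,2]^{d-1}.$$

They are disjoint, since $t>s$ and $\|v-u_t\|\le1$ imply $\langle v-u_s,n_s\rangle\le1-\epsilon$. Each cap contains a cylinder of height $\epsilon/2$ whose base is a $(d-2)$-dimensional ball of radius $\sqrt{\epsilon/2}$. Its volume is therefore at least $c_d\epsilon^{d/2}$, so there are at most $C_d\epsilon^{-d/2}$ caps. ∎

### C.4 Proof of Lemma B.4

Let $\epsilon=\gamma/(2B)$. Replace each $z$ by $\bar z=z/\|z\|_\infty$ and split these vectors among the $2d$ facets of $[-1,1]^d$. For one nonempty part, delete the constant coordinate to obtain $S'\subseteq[-1,1]^{d-1}$. We construct $D'\subseteq S'$ with

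$$\max_{q\in D'}\langle v,q\rangle\ge\max_{q\in S'}\langle v,q\rangle-\epsilon\|v\|_\infty\qquad\text{for all }v. \tag{8}$$

Start from $D'=\emptyset$. While some $v_i$ with $\|v_i\|_\infty=1$ violates (8), add a maximizer $q_i$ of $\langle v_i,\cdot\rangle$ over $S'$. For $j<i$ we have $\langle v_i,q_i-q_j\rangle>\epsilon$ and $\langle v_j,q_j-q_i\rangle\ge0$. Hence

$$\langle v_i-v_j,q_i-q_j\rangle>\epsilon .$$

Group the indices by the facet of $[-1,1]^{d-1}$ containing $v_i$. Within a group, delete that facet's coordinate from both $v_i$ and $q_i$. This leaves the last inner product unchanged. Since $\|a+b\|^2\ge4\langle a,b\rangle$, the resulting points $v_i+q_i\in[-2,2]^{d-2}$ are more than $2\sqrt\epsilon$ apart. Thus $|D'|\le C_d\epsilon^{-(d-2)/2}$.

Let $D$ contain one original vector for each selected point, over all facets. Suppose $\theta\in\Theta$ and $\langle\theta,z\rangle\ge\gamma-1$. Then $\langle\theta,\bar z\rangle\ge(\gamma-1)/2$. By (8), some $z'\in D$ from the same facet has

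$$\langle\theta,\bar z'\rangle\ge(\gamma-1)/2-\epsilon B=-1/2 .$$

As $\|z'\|_\infty\le2$, this gives $\langle\theta,z'\rangle\ge-1$. ∎

### C.5 Proof of Lemma B.5

Let $G_t$ be the average of $X_t$ over $\Theta$. By (4) and Jensen's inequality,

$$\mathbb E[\log(G_{t+1}/G_t)\mid\mathcal F_t,z_t]\le-\mathbb E_{\theta\sim P_t}H_t(\theta).$$

For $\alpha=1/(BT)$, the set $(1-\alpha)\theta^*+\alpha\Theta\subseteq\Theta$ has relative volume $\alpha^d$. On this set $X_{T+1}\ge e^{-2}$, because $L_{T+1}$ is $2T$-Lipschitz. Telescoping gives

$$\mathbb E\sum_t\mathbb E_{\theta\sim P_t}H_t(\theta)\le d\log(BT)+2 .$$

The measure $P_t$ is log-concave, and greediness gives $\langle\bar\theta_t,z_t\rangle\le0$. By Lemma E.1, $P_t(\langle\theta,z_t\rangle\le0)\ge1/e$. For every such $\theta$, (3) gives $H_t(\theta)\ge10^{-3}\min\{1,(\Delta_t)_+\}^2$. ∎

### C.6 Proof of Lemma B.6

Let $Q$ be the law of the interaction when action $0$ wins every proper duel it takes part in, and all other duels are fair coin flips. Consider a history of at most $T_0$ rounds in which every proper duel is between $0$ and an action with $\theta$-reward at most $-\gamma$. Its probabilities satisfy

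$$\mathbb P_\theta(\text{history})\ge\sigma(\gamma)^{T_0}Q(\text{history})\ge\tfrac12Q(\text{history}). \tag{9}$$

Let $F$ be the event that block $0$ contains a proper duel.

**Case 1: $Q(F)\le1/2$.** Histories without proper duels have the same probability under $Q$ and under every parameter. In each round of block $0$, the target gaps under $\theta^0$ and $-\theta^0$ sum to $B/3$. One of these parameters therefore gives expected target regret at least $BW/12\ge\gamma W$.

Now assume $Q(F)>1/2$. We claim that, under $Q$ and on $F$, the target is $0$ throughout blocks $1,\dots,M$. By induction, every earlier proper duel has $y_s=-b$, where $b$ is $e_2$ or a challenger. Every challenger $b'$ satisfies $\langle b',b\rangle>0$ for all such $b$, directly from the definition. Unanimity with $v=-b'$ gives $\langle\hat\theta_t,b'\rangle<0$. So $0$ is the unique greedy action, proving the claim.

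Let $n_\ell=\mathbb E_Q[\mathbf 1_F\cdot\#\{\text{proper duels in block }\ell\}]$ for $1\le\ell\le M$.

**Case 2: $n_\ell>N/4$ for all $\ell$.** Under $\theta^0$, every nonzero action has reward at most $-B/9\le-\gamma$. By (9), the expected regret is at least $\frac12\cdot\frac B9\cdot\frac{NM}4$. This case is impossible if $W\le N/4$.

**Case 3: $n_\ell\le N/4$ for some $\ell$.** By averaging, some $u\in\mathcal P$ has

$$Q(F\text{ holds and }b_{h_\ell,u}\text{ is played in block }\ell)\le1/4 .$$

So with $Q$-probability at least $1/4$, the event $F$ holds and this challenger is not played. By (7), under $\theta^{\ell,u}$ it has reward $\gamma$, while all other nonzero actions in blocks $0,\dots,\ell$ have reward at most $-\gamma$. Apply (9) to histories that end with block $\ell$. With probability at least $1/8$ under $\theta^{\ell,u}$, the target has gap $\gamma$ in all $W$ rounds of that block. ∎

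## Appendix D. Proof of Theorem 5.4

**Part (a).** We have $J_t(b,\theta)-J_t(a_t,\theta)=\langle2\theta-\hat\theta_t,b-a_t\rangle$, and $J_t(a_t,\theta)$ does not depend on $\theta$. In round $1$, $\mathrm{Conf}_1=\Theta$, so this difference can be made positive and the duel is proper.

Suppose the first $n$ duels were proper and won by $e_1$, where $1\le n\le e^B$. The loss is then $n\log(1+e^{-2\theta_1})$, the MLE is $Be_1$, and the target is $e_1$. The loss at $Be_1/2$ is strictly below $1$. So the confidence set contains a point with $\theta_1<B/2$. At that point and $b=-e_1$, the difference above is $2B-4\theta_1>0$. The next duel is therefore proper too.

With probability at least $1-e^Be^{-2B}>1/2$, action $e_1$ wins the first $\min\{T,\lfloor e^B\rfloor\}$ duels. Each of them costs $2B$.

**Part (b).** Work on $\mathcal E$. Optimism gives $U_t(z_t)\ge g_t\ge0$. Since $\hat\theta_t\in\mathrm{Conf}_t$ and $\langle\hat\theta_t,z_t\rangle\le0$, we also have $U_t(-z_t)\ge0$ and $\Delta_t\le\omega_t$. Hence

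$$2g_t-\Delta_t\le2(\Delta_t+\omega_t)-\Delta_t\le3\omega_t .$$

By Lemma B.3 with $\gamma=1$ and both signs, at most $C_d\iota B^{d/2}$ rounds have $|\Delta_t|>2$. By Lemma B.2, at most $Cd^2\iota^2$ other rounds have $\omega_t\ge1$. Each of these rounds costs at most $4B$. The remaining rounds cost at most $Cd\iota\sqrt T$ in total, again by Lemma B.2.

**Part (c).** Put $\eta=8\iota/B$. If $\eta>\pi/6$, then $B^2/\iota\le16B$ and Lemma E.2 suffices. Otherwise define

$$u(\phi)=e_1\cos\phi+e_2\sin\phi,\qquad\theta^*=Bu(\pi/3),\qquad\rho=2\log(2T)\le B .$$

Offer $\{0,(\rho/B)e_1\}$ in the first $W=\lfloor T/2\rfloor$ rounds. If, with probability at least $1/2$, no proper duel occurs there, then one of $\pm\theta^*$ gives expected target regret at least $\rho W/8\ge cT$. This follows as in Case 1 of Appendix C.6.

Assume the opposite. In round $W+j$, offer $\{0,v_j\}$ with $v_j=u(\pi/2+j\eta)$, for $j\le n:=\min\{W,\lfloor\pi/(6\eta)\rfloor\}$. Under $\theta^*$, each $v_j$ has reward at least $B/2$, and every nonzero action has reward at least $\log(2T)$. As in (9), with probability at least $1/4$ the first block contains a proper duel and the nonzero action wins every proper duel.

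On this event, the left side of (1) is nonzero. So the MLE in round $W+j$ lies on the boundary of $\Theta$ and in the cone of the winning actions. It thus equals $Bu(\phi)$ for some $\phi\in[0,2\pi/3]$.

Suppose $\phi\ge j\eta$. Then $\sin(\phi-i\eta)\ge\eta/2$ for $0\le i<j$. Keeping one duel from the first block and bounding the later ones gives

$$\frac{d}{d\phi}L_{W+j}(Bu(\phi))\ge\sigma(-\rho)\frac{\rho\eta}2-TBe^{-B\eta/2}\ge\frac1{8BT^2}-\frac{TB}{(3BT)^4}>0 .$$

This contradicts optimality. Hence $\phi<j\eta$, and the MLE gives $v_j$ the reward $B\sin(\phi-j\eta)<0$. The target is therefore $0$ in all $n$ rounds, and its expected regret is at least $nB/8\ge c\min\{T,B^2/\iota\}$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1 (Grünbaum's inequality; Lovász and Vempala, 2007).** *Under a log-concave probability density on $\mathbb R^d$, every closed half-space containing the mean has probability at least $1/e$.*

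**Lemma E.2 (Standard two-point bound).** *Every algorithm has an instance with $\mathbb E\,\mathrm{Regret}^{\rm tar}(T)\ge c(\sqrt T+B)$.*

*Proof.* Use the actions $\pm e_1$ and the parameters $\pm\alpha e_1$. For $\alpha=B$, the first round has average target regret $B$.

For $\alpha=1/(4\sqrt T)$, each round contributes at most $2\alpha^2$ to the Kullback–Leibler divergence between the two laws. Their total variation distance is thus at most $1/4$ by Pinsker's inequality. In every round, the target is wrong with average probability at least $3/8$, at cost $2\alpha$. The total is at least $3\sqrt T/16$. ∎
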